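# Exact Step-Size Conditions for the Convergence of Disturbed Fejér Processes to a Single Point

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bounded Fejér processes in a finite-dimensional space are studied when the argument of the operator is shifted along a vector field, possibly with locally bounded martingale noise. The step multipliers $\lambda_s$ are nonincreasing, vanishing, and nonsummable. Attraction to the feasible set is measured by a concave modulus $\omega$, which every locally strongly Fejér operator possesses. For three classes of fields, we find the condition on $\lambda_s$ that is necessary and sufficient for all such processes in the class to converge to a single point. For strong attractants that violate the attraction inequality by at most a modulus $\chi$ of the distance to the feasible set, it is $\sum\lambda_s\chi(\omega(\lambda_s))<\infty$. For negative subgradients in weakly convex definable problems, where the field need not be an attractant, it is $\sum\lambda_s\sqrt{\omega(\lambda_s)}<\infty$. For locally Lipschitz semialgebraic problems and all power moduli together, it is $\sum\lambda_s^{1+\varepsilon}<\infty$ for every $\varepsilon>0$. The results are applied to subgradient methods with decomposed constraints.

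**Keywords:** Fejér processes, convergence of iterates, nonconvex optimization, Kurdyka–Łojasiewicz inequality, decomposition of constraints.

## INTRODUCTION

Fejér operators, whose systematic use goes back to Eremin [1], describe many iterative methods for finding a point of a closed convex set $V$ (see [2]). A small shift of the argument turns them into optimization methods:

$$x^{s+1}=F_s(x^s+z^s),\qquad z^s=\lambda_s(g^s+\xi^s),\qquad g^s\in\Phi(x^s),\qquad s=0,1,\dots \tag{1}$$

Here, $\Phi$ is a vector field and $\xi^s$ is noise. Nurminski [3, Theorem 2] considered the noiseless process with a locally strongly Fejér operator and an upper semicontinuous strong attractant $\Phi$ of a set $Z\subset V$. His theorem places the limit points of a bounded process in $Z$ when $\lambda_s\to+0$ and $\sum\lambda_s=\infty$. It does not say whether $\{x^s\}$ converges. Nor does it cover general nonconvex objectives, whose negative subgradients need not form an attractant.

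We address both questions for bounded processes with nonincreasing steps. Let the operators have a modulus $\omega$ (Definition 2). We prove that the whole sequence converges in each of the following cases.

(i) The field is a strong attractant with a modulus $\chi$ (Definition 3), and

$$\sum\lambda_s\,\chi(\omega(\lambda_s))<\infty. \tag{2}$$

(ii) $\Phi=-\partial f$, where $f$ is weakly convex, $f$ and $V$ are definable in an o-minimal structure, and

$$\sum\lambda_s\sqrt{\omega(\lambda_s)}<\infty. \tag{3}$$

(iii) $\Phi=-\partial f$, where $f$ is merely locally Lipschitz, $f$ and $V$ are semialgebraic, $\omega$ is any power modulus, and

$$\sum\lambda_s^{1+\varepsilon}<\infty\quad\text{for every }\varepsilon>0. \tag{4}$$

The limit lies in $Z$ in case (i) and is a stationary point of $f$ on $V$ in cases (ii) and (iii). Each condition is also necessary: if the steps violate it, then some bounded noiseless process of the corresponding class has a whole circle of limit points. Necessity refers to the class, and a particular operator may behave better.

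Case (ii) is the main result. For a linear modulus and $\lambda_s=(s+1)^{-\gamma}$, $\gamma\le1$, it gives the exact range $\gamma>2/3$, whereas the range for convex objectives is $\gamma>1/2$. The gap comes from the curvature of $V$. It is already present when one projects onto sufficiently violated linear constraints of a disc.

Earlier results on (1) mostly concern monotone fields and convex objectives [4–7]. For convex objectives, convergence of the iterates is known under linear regularity and square-summable steps [7], and conditions similar to (2) occur in penalty dynamics [8]. Our proof of sufficiency in case (i) is a variant of these quasi-Fejér arguments. Iiduka [9] treats nonmonotone fields under an additional assumption on the generated sequence. Merchav and Sabach [10] bound stationarity measures at selected iterates of a method for nonconvex bilevel problems. For nonconvex definable problems with exact projections, limit points are known to be stationary [11]. Lai and Song [12] and Chzhen and Schechtman [13] proved convergence of bounded unconstrained subgradient sequences of semialgebraic functions with steps of order $1/s$. We know of no earlier theorem on convergence of the iterates that allows both a general Fejér operator and a nonsmooth nonconvex objective.

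Three ideas in the proofs are borrowed. The Moreau envelope is used as a Lyapunov function as in [14]. Łojasiewicz-type arguments with errors were developed, for example, in [15]. Following a sequence through neighborhoods of strata of different sizes is the approach of [12, 13].

## 1. NOTATION AND GENERAL CONVERGENCE CONDITIONS

Let $E$ be a finite-dimensional Euclidean space and $V\subset E$ be a nonempty closed convex set. We write $\Pi_V$ for the projector onto $V$, $N_V$ for its normal cone, and $\rho(x)=\operatorname{dist}(x,V)$. The Clarke subdifferential of a locally Lipschitz $f:E\to\mathbb R$ is denoted by $\partial f$. A point $x\in V$ is *stationary* if $0\in\partial f(x)+N_V(x)$. The letter $C$ denotes constants that do not depend on the iteration indices and may change from line to line.

Throughout the paper,

$$1\ge\lambda_0\ge\lambda_1\ge\dots,\qquad\lambda_s\to0,\qquad\sum\lambda_s=\infty .$$

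Put $t_s=\sum_{j<s}\lambda_j$ and $a_0=0$, and let $a_{k+1}$ be the least index with $t_{a_{k+1}}\ge t_{a_k}+1$. On the window $I_k=\{a_k,\dots,a_{k+1}-1\}$, the steps have a sum in $[1,2]$, and the largest of them is $\Lambda_k=\lambda_{a_k}$. Hence, for a nondecreasing function $h\ge0$,

$$\sum_{k\ge1}h(\Lambda_k)\le\sum_{s\ge0}\lambda_sh(\lambda_s). \tag{5}$$

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. By concavity,

$$\omega(r)\le\omega(t)(1+r/t)\quad(r\ge0,\ t>0),\qquad r\le C\omega(r)\quad\text{on bounded intervals}. \tag{6}$$

In particular, each of (2)–(4) implies $\sum\lambda_s^2<\infty$.

In the nonconvex cases, we verify three conditions on numerical sequences $\psi_k\to0$, $S_k\ge0$, and $X_k\ge0$. These sequences represent the value of a Lyapunov function, the motion within a window, and the error, respectively.

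**Condition 1.** For large $k$, $\psi_{k+1}\le\psi_k-S_k^2+X_k^2$.

**Condition 2.** For large $k$, $m(|\psi_{k+1}|)\le S_k+X_k$, where $m:[0,\infty)\to[0,\infty)$ is nondecreasing and $\int_0^1dc/m(c)<\infty$.

**Condition 3.** There is a nonincreasing sequence $\varepsilon_k>0$ with $\sum(\varepsilon_k+X_k^2/\varepsilon_k)<\infty$.

**Lemma 1.** *Conditions 1–3 imply $\sum(S_k+X_k)<\infty$.*

**Proof.** Since $2X_k\le\varepsilon_k+X_k^2/\varepsilon_k$, we have $\sum X_k<\infty$. Discard finitely many indices, so that $|\psi_k|\le1$ and Conditions 1 and 2 hold for all $k$. Put

$$\mu(c)=\min\{m(|c|/2),\sqrt{|c|}\},\qquad H_k(c)=\frac1{\max\{\mu(c),\varepsilon_k\}},\qquad J_k=\int_{\psi_{k+1}}^{\psi_k}H_k(c)\,dc .$$

The function $1/\mu$ is integrable on $[-1,1]$, and $H_k\le H_{k+1}\le1/\mu$. The identity

$$J_k=\int_{-1}^{\psi_k}H_k-\int_{-1}^{\psi_{k+1}}H_{k+1}+\int_{-1}^{\psi_{k+1}}(H_{k+1}-H_k)$$

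shows that the partial sums of $\sum J_k$ do not exceed $2\int_{-1}^1dc/\mu(c)$. Condition 1 gives $J_k\ge-X_k^2/\varepsilon_k$.

Suppose that $S_k\ge2X_k+\varepsilon_k$. Then $\psi_k\ge\psi_{k+1}+S_k^2/2$. Every $c\in[\psi_{k+1},\psi_{k+1}+S_k^2/2]$ satisfies $|c|\le2|\psi_{k+1}|$ or $|c|\le S_k^2$. In either case, $\mu(c)\le2S_k$. Therefore, $H_k\ge1/(2S_k)$ on this interval, and $J_k\ge S_k/4$.

Thus, for every $k$,

$$S_k\le4(J_k+X_k^2/\varepsilon_k)+2X_k+\varepsilon_k ,$$

and summation completes the proof. ∎

We use two published results.

**Fact A** (Kurdyka [16, Theorem 1]). Let $W\in C^1(E)$ be definable in an o-minimal structure, $B$ be a ball, and $c_*\in\mathbb R$. Then there is a function $m$ as in Condition 2 such that $m(|W(x)-c_*|)\le\|\nabla W(x)\|$ for all $x\in B$ with $W(x)$ sufficiently close to $c_*$.

This form is obtained by applying the cited theorem to $\pm(W-c_*)$. By the monotonicity theorem, $m$ can be taken nondecreasing.

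**Fact B** (Bolte, Daniilidis, Lewis, and Shiota [17, Proposition 4 and Lemma 8]). Let $f$ be locally Lipschitz, and let $f$ and $V$ be semialgebraic. Then $V$ has a finite partition into semialgebraic $C^1$ manifolds, called strata, such that every stratum $M$ has the following properties. The set $\overline M\setminus M$ lies in strata of smaller dimension. The restriction $f|_M$ is $C^1$. For $p\in M$, the orthogonal projection of every element of $\partial f(p)$ onto the tangent space $T_pM$ equals the gradient of $f|_M$ at $p$.

We denote this gradient by $\nabla(p)$. Note that $N_V(p)\perp T_pM$, because $M\subset V$. We also use the Tarski–Seidenberg principle, semialgebraic choice, and Puiseux expansions of semialgebraic functions of one variable [18].

## 2. CONVERGENCE OF DISTURBED FEJÉR SEQUENCES TO A POINT

**Definition 1** (see [3]). An operator $F:E\to E$ is *Fejér* if $\|F(x)-v\|\le\|x-v\|$ for all $x\in E$ and $v\in V$. It is *locally strongly Fejér* if, in addition, each point outside $V$ has a neighborhood on which $\|F(x)-v\|\le\theta\|x-v\|$ for some $\theta<1$ and all $v\in V$. As in [3], the latter term is used for bounded $V$.

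**Definition 2.** A sequence of Fejér operators $\{F_s\}$ *has modulus* $\omega$ if there is an integer $N\ge1$ with the following property. For every $R$, there is a constant $C$ such that

$$\rho(u^s)\le C\,\omega\Big(\rho(u^s)-\rho(u^{s+N})+2\sum_{j=s}^{s+N-1}\|z^j\|\Big) \tag{7}$$

whenever $s\ge0$, $u^{j+1}=F_j(u^j+z^j)$ for $s\le j<s+N$, and $\|u^s\|,\|z^j\|\le R$. A single operator is identified with a constant sequence.

Since $\rho(u^{j+1})\le\rho(u^j)+\|z^j\|$, the argument of $\omega$ in (7) is at least $\sum\|z^j\|$. Together with (6), this shows that (7) holds with $N=1$ if

$$\rho(x)\le C\,\omega\big(\rho(x)-\rho(F_s(x))\big) \tag{8}$$

on bounded sets, uniformly in $s$. Inequality (8) is a quantitative form of the quasi-shrinking property of [4]. Larger values of $N$ allow the constraints to be processed one at a time.

**Lemma 2.** *Every locally strongly Fejér operator $F$ has a modulus. If $F$ and $V$ are semialgebraic, then $F$ has the modulus $r^\alpha$ for some $\alpha\in(0,1]$.*

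**Proof.** By a finite covering, $\rho(x)-\rho(F(x))$ is bounded away from zero on each compact set disjoint from $V$. Hence, it suffices to verify (8) for $\rho(x)\le1$. For the same reason, the bounded nondecreasing function

$$\omega_0(t)=\sup\{\rho(x):\ \rho(x)\le1,\ \rho(x)-\rho(F(x))\le t\}$$

tends to zero as $t\to0$. Adding $t$ to its least concave majorant gives a modulus satisfying (8). In the semialgebraic case, $\omega_0$ is semialgebraic, so $\omega_0(t)\le Ct^\alpha$ for some $\alpha\in(0,1]$. ∎

For the rest of this section, we consider process (1) under the following assumptions. The sequence $\{F_s\}$ has modulus $\omega$, and $\Phi$ is bounded on bounded sets. There is a filtration $\{\mathcal F_s\}$ such that $x^s$ and $g^s$ are $\mathcal F_s$-measurable, $\xi^s$ is $\mathcal F_{s+1}$-measurable, and

$$\mathsf E(\xi^s\mid\mathcal F_s)=0,\qquad\|\xi^s\|\le\sigma(x^s),$$

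where $\sigma(\cdot)$ is bounded on bounded sets. The deterministic case is $\xi^s=0$.

It is enough to prove assertions about bounded sequences on each event $\Omega_R=\{\sup_s\|x^s\|\le R\}$, $R\in\mathbb N$. We fix $R$ and work on this event, where $\|z^s\|\le C\lambda_s$. In probabilistic estimates, $\xi^s$ is replaced by $\xi^s\mathbf 1\{\|x^s\|\le R\}$. This changes nothing on $\Omega_R$ and allows us to assume that $\|\xi^s\|\le\sigma$ for a constant $\sigma>0$. Write $\rho_s=\rho(x^s)$. The Fejér property gives

$$\|x^{s+1}-v\|^2\le\|x^s-v\|^2+2\lambda_s\langle g^s+\xi^s,x^s-v\rangle+C\lambda_s^2,\qquad v\in V. \tag{9}$$

**Theorem 1.** *On $\Omega_R$, for all large $k$,*

$$\sum_{s\in I_k}\lambda_s(\rho_s+\lambda_s)\le C\omega(\Lambda_k), \tag{10}$$

*where $C$ is nonrandom.*

**Proof.** Put $d_s=\rho_s-\rho_{s+1}+2\|z^s\|\ge0$. By (7) and (6),

$$\lambda_s\rho_s\le C\omega(\Lambda_k)(\lambda_s+d_s+\dots+d_{s+N-1}),\qquad s\in I_k .$$

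For large $k$, the window $I_{k+1}$ contains at least $N$ indices. The sum of $d_s$ over $I_k\cup I_{k+1}$ telescopes and is bounded by a constant. Summation over $I_k$ therefore gives $\sum_{I_k}\lambda_s\rho_s\le C\omega(\Lambda_k)$. Finally, $\sum_{I_k}\lambda_s^2\le2\Lambda_k\le C\omega(\Lambda_k)$. ∎

We begin with the fields considered in [3].

**Definition 3.** The field $\Phi$ is a *strong attractant* of a nonempty set $Z\subset V$ if each $x'\in V\setminus Z$ has a neighborhood $U$ and a number $\delta>0$ such that $\langle g,v-x\rangle\ge\delta$ for $x\in U$, $g\in\Phi(x)$, and $v\in Z$. It *has modulus* $\chi$ if, for each $v\in Z$ and each bounded set of points $x$,

$$\langle g,v-x\rangle\ge-C\chi(\rho(x)),\qquad g\in\Phi(x). \tag{11}$$

Suppose that $V$ is bounded and $\Phi$ has a closed graph. Then some modulus exists as soon as $\langle g,v-x\rangle\ge0$ holds for all $x\in V$, including $x\in Z$. Indeed, the construction in Lemma 2 applies to the supremum of $\max\{0,\langle g,x-v\rangle\}$ over $\rho(x)\le\min\{t,1\}$, $g\in\Phi(x)$, and $v\in Z$. If $f$ is convex and $Z=\operatorname{Argmin}_Vf\ne\emptyset$, then $-\partial f$ is a strong attractant with $\chi(r)=r$, because $\langle g,v-x\rangle\ge f(x)-f(v)$.

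**Theorem 2.** *Let $\Phi$ be a strong attractant of $Z$ with modulus $\chi$, and let (2) hold. Then, almost surely, if $\{x^s\}$ is bounded, it converges to a point of $Z$.*

**Proof.** Apply (6) to $\chi$ with $t=\omega(\Lambda_k)$. By (10), $\sum_{I_k}\lambda_s\chi(\rho_s)\le C\chi(\omega(\Lambda_k))$. Hence, (5) and (2) give $\sum\lambda_s\chi(\rho_s)<\infty$. The series $\sum\lambda_s\xi^s$ and $\sum\lambda_s\langle\xi^s,x^s\rangle$ converge almost surely, since their partial sums are $L^2$-bounded martingales. Fix an outcome in $\Omega_R$ for which they converge.

For $v\in Z$, put $A_s=\langle g^s,v-x^s\rangle+C\chi(\rho_s)\ge0$. By (9),

$$\|x^{s+1}-v\|^2\le\|x^s-v\|^2-2\lambda_sA_s+b_s,$$

where $\sum b_s$ converges. Thus, $\|x^s-v\|$ has a limit and $\sum\lambda_sA_s<\infty$. Since $\sum\lambda_s=\infty$, there is a subsequence along which $A_s+\chi(\rho_s)\to0$ and $x^s\to x'$. Then $x'\in V$, and $\langle g^s,v-x^s\rangle\to0$ along this subsequence. Definition 3 implies $x'\in Z$. Taking $v=x'$, we conclude that $\|x^s-x'\|\to0$. ∎

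We now drop the attractant assumption. The noise is handled by the following estimate.

**Lemma 3.** *Let $n$ be fixed and $u^s$ be $\mathcal F_s$-measurable for $s\ge n$. Then*

$$Y=\sup_{b\ge n}\sum_{s=n}^{b-1}\lambda_s\big(\langle\xi^s,u^s\rangle-\|u^s\|^2\big)$$

*is nonnegative and $\mathsf EY\le\sigma^2\lambda_n/2$.*

**Proof.** The empty sum shows that $Y\ge0$. Put $\theta=2/(\sigma^2\lambda_n)$. Hoeffding's lemma gives

$$\mathsf E\big(e^{\theta\lambda_s\langle\xi^s,u^s\rangle}\mid\mathcal F_s\big)\le e^{\theta^2\lambda_s^2\sigma^2\|u^s\|^2/2}\le e^{\theta\lambda_s\|u^s\|^2}.$$

The maximal inequality for nonnegative supermartingales yields $\mathsf P(Y>y)\le e^{-\theta y}$. It remains to integrate over $y>0$. ∎

**Definition 4.** A function $f:E\to\mathbb R$ is *weakly convex* if, on each ball, $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell$. The pair $(f,V)$ is *definable* if, for each closed ball $B$, the restriction of $f$ to $V\cap B$ is definable in an o-minimal structure.

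For example, a maximum of finitely many real analytic functions is weakly convex and forms a definable pair with any semialgebraic $V$.

**Theorem 3.** *Let $f$ be weakly convex, $(f,V)$ be definable, and $\Phi=-\partial f$. Let (3) hold. Then, almost surely, if $\{x^s\}$ is bounded, it converges to a stationary point of $f$ on $V$.*

**Proof.** Choose a closed ball $B$ whose interior contains all $x$ with $\|x\|\le R$ and their projections onto $V$. Choose $\ell\ge3$ such that $f+\frac\ell2\|\cdot\|^2$ is convex on a larger ball. Put

$$W(x)=\min_{v\in V\cap B}\{f(v)+\ell\|x-v\|^2\},$$

and let $p(x)$ be the unique minimizer. It is the value at $2x$ of the proximal mapping of the convex function $f/\ell+\frac12\|\cdot\|^2$ restricted to $V\cap B$. Therefore, $p$ is 2-Lipschitz, and $W$ is a definable $C^1$ function with $\nabla W(x)=2\ell(x-p(x))$. Write $p^s=p(x^s)$ and $G_s=\|x^s-p^s\|$.

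For any indices $n$ and $s$, comparison of $p^n$ with $\Pi_V(x^s)$ gives

$$f(p^n)+\ell G_n^2\le f(x^s)+\ell\|x^n-x^s\|^2+C\rho_s .$$

Weak convexity gives $\langle g^s,x^s-p^n\rangle\le f(p^n)-f(x^s)+\frac\ell2\|x^s-p^n\|^2$. Consequently,

$$\langle g^s,x^s-p^n\rangle\le\frac\ell2\|x^s-p^n\|^2+\ell\|x^s-x^n\|^2-\ell G_n^2+C\rho_s. \tag{12}$$

Let $Y_n$ be the variable from Lemma 3 with initial index $n$ and $u^s=x^s-p^n$. Let $Y'_k$ be the one with initial index $a_k$ and $u^s=x^s-p^s$. Define

$$S_k^2=\sum_{s\in I_k}\lambda_sG_s^2,\qquad X_k^2=C_0\Big(\omega(\Lambda_k)+Y_k'+\sum_{n\in I_k}\lambda_nY_n\Big),\qquad\varepsilon_k=\sqrt{\omega(\Lambda_k)},$$

where $C_0$ is a sufficiently large constant. By Lemma 3 and (6), $\mathsf EX_k^2\le C\varepsilon_k^2$. By (3) and (5), $\sum\varepsilon_k<\infty$. Hence, $\mathsf E\sum X_k^2/\varepsilon_k<\infty$, and Condition 3 holds almost surely.

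To verify Condition 1, start from $W(x^{s+1})\le f(p^s)+\ell\|x^{s+1}-p^s\|^2$. Apply (9) with $v=p^s$ and (12) with $n=s$. This gives

$$W(x^{s+1})\le W(x^s)-(\ell^2-2\ell)\lambda_sG_s^2+2\ell\lambda_s\big(\langle\xi^s,x^s-p^s\rangle-G_s^2\big)+C\lambda_s(\rho_s+\lambda_s).$$

Since $\ell^2-2\ell\ge1$, summation over $I_k$ and (10) yield, for large $k$,

$$W(x^{a_{k+1}})\le W(x^{a_k})-S_k^2+X_k^2. \tag{13}$$

The function $W$ is bounded below and $\sum X_k^2<\infty$, so $W(x^{a_k})$ has a limit $c_*$. Condition 1 holds for $\psi_k=W(x^{a_k})-c_*$.

Next, we estimate the motion in the following window. Since $\sum_{I_k}\lambda_n\ge1$, there is an index $n\in I_k$ with $G_n^2+Y_n\le S_k^2+X_k^2$. Put $D_s=\|x^s-p^n\|^2$, so that $D_n=G_n^2$ and $\|x^s-x^n\|^2\le2D_s+2G_n^2$. Sum (9) with $v=p^n$, using (12), (10), and the definition of $Y_n$. For $n\le b\le a_{k+2}$, we obtain

$$D_b\le C\big(G_n^2+Y_n+\omega(\Lambda_k)\big)+C\sum_{s=n}^{b-1}\lambda_sD_s .$$

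The steps involved have a sum of at most 4. The discrete Gronwall inequality gives

$$\|x^b-p^n\|\le C(S_k+X_k),\qquad n\le b\le a_{k+2}. \tag{14}$$

Since $x-p(x)$ is 3-Lipschitz, it follows that

$$G_{a_{k+1}}\le G_n+3\|x^{a_{k+1}}-x^n\|\le C(S_k+X_k).$$

Fact A now gives Condition 2, after $m$ is divided by a constant.

By Lemma 1, $\sum(S_k+X_k)<\infty$. By (14), the sets $\{x^b:a_{k+1}\le b\le a_{k+2}\}$ have summable diameters. Consecutive sets share a point, so $x^s$ converges to some $x^*$. Moreover, $G_{a_k}\to0$, whence $p(x^*)=x^*$. Since $x^*$ is interior to $B$, the optimality condition for $p(x^*)$ reads $0\in\partial f(x^*)+N_V(x^*)$. ∎

Without weak convexity, inequality (12) is unavailable, and we use the strata instead. In the setting of Fact B, let $V^j$ be the union of the strata of dimension at most $j$. These sets are closed. We put $V^{-1}=\emptyset$ and $\operatorname{dist}(x,\emptyset)=\infty$. For $p\in V$, let $Q_p$ be the orthogonal projector onto the tangent space of the stratum containing $p$.

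**Lemma 4.** *Let $f$ be locally Lipschitz, $f$ and $V$ be semialgebraic, and $K$ be a closed ball.*

*(a) There is $q\ge1$ such that the following holds for all small $r>0$. If $p\in V^j\cap K$, $\operatorname{dist}(p,V^{j-1})\ge r$, and the points $p'\in V^j$, $x\in E$, and $y\in V$ lie within distance $r^q$ of $p$, then*

$$\|(I-Q_p)(p'-p)\|+|f(p')-f(p)-\langle\nabla(p),p'-p\rangle|\le r\|p'-p\|, \tag{15}$$

$$\|Q_pg-\nabla(p)\|\le r\quad(g\in\partial f(x)),\qquad\|Q_pe\|\le r\|e\|\quad(e\in N_V(y)). \tag{16}$$

*(b) For every $c_*$, there is $\theta\in[1/2,1)$ such that $|f(p)-c_*|^\theta\le C\|\nabla(p)\|$ for all $p\in V\cap K$ with $f(p)$ sufficiently close to $c_*$.*

**Proof.** (a) Fix $r$ and $j$. The admissible points $p$ form a compact subset of the union of the $j$-dimensional strata, and each such stratum is relatively open in $V^j$. We claim that (15) and (16) hold with some positive radius in place of $r^q$.

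Otherwise, there is a sequence of violations in which $p,p',x,y$ all tend to one admissible point $\bar p$. Eventually, $p$ and $p'$ lie in the stratum of $\bar p$, and (15) holds by the $C^1$ smoothness of this stratum and of $f$ on it. The mappings $Q_p$ and $\nabla(p)$ are continuous on the stratum, $\partial f$ is locally bounded, and $\partial f$ and $N_V$ have closed graphs. Passing to the limit in a violation of (16), with $\|e\|=1$, contradicts Fact B or the orthogonality of $N_V(\bar p)$ to the stratum. This proves the claim.

The supremum of the suitable radii in $(0,1]$ is thus a positive semialgebraic function of $r$. For some $q$, it exceeds $r^q$ for all small $r$.

(b) It suffices to consider one stratum $M$. The sets $\{p\in M\cap K:|f(p)-c_*|=c\}$ are either empty for all small $c>0$ or nonempty for all small $c>0$. In the second case, let $\mu(c)$ be the infimum of $\|\nabla(p)\|$ over such a set. Choose a semialgebraic curve $p(c)$ in these sets with $\|\nabla(p(c))\|\le\mu(c)+c$. The curve is bounded, so its Puiseux expansion gives $\|\dot p(c)\|\le Cc^{-\theta}$ for some $\theta\in[1/2,1)$. Differentiating $|f(p(c))-c_*|=c$, we obtain $1\le C(\mu(c)+c)c^{-\theta}$. Hence, $\mu(c)\ge c^\theta/(2C)$ for small $c$. ∎

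**Theorem 4.** *Let $f$ be locally Lipschitz, $f$ and $V$ be semialgebraic, $\Phi=-\partial f$, and $\omega(r)=r^\alpha$ with $\alpha\in(0,1]$. Let (4) hold. Then, almost surely, if $\{x^s\}$ is bounded, it converges to a stationary point of $f$ on $V$.*

**Proof.** By (4) and (5), $\sum_k\Lambda_k^\varepsilon<\infty$ for every $\varepsilon>0$. Throughout the proof, $k$ is large.

*Step 1: comparison with exact projections.* By (10), there is $n\in I_{k-1}$ with $\rho_n\le C\Lambda_{k-1}^\alpha$. For this $k$, define the auxiliary sequence

$$y^n=\Pi_V(x^n),\qquad y^{s+1}=\Pi_V(y^s+z^s)=y^s+z^s-e^s,\qquad n\le s<a_{k+1}.$$

Then $e^s\in N_V(y^{s+1})$, and both $\|e^s\|$ and $\|y^{s+1}-y^s\|$ are at most $\|z^s\|\le C\lambda_s$. For $\bar x=x^s+z^s$, we have $x^s-y^s=\bar x-y^{s+1}-e^s$ and $\langle e^s,\bar x-y^{s+1}\rangle\le\|e^s\|\rho(\bar x)$. The Fejér property therefore gives

$$\|x^{s+1}-y^{s+1}\|^2\le\|\bar x-y^{s+1}\|^2\le\|x^s-y^s\|^2+C\lambda_s(\rho_s+\lambda_s).$$

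By (10), $\|x^s-y^s\|^2\le C\Lambda_{k-1}^\alpha$ for $n\le s\le a_{k+1}$.

Put $\delta=\Lambda_{k-1}^{\alpha/3}$. By Doob's inequality, the probability that some partial sum of $\sum_{I_k}\lambda_s\xi^s$ exceeds $\delta/2$ in norm is at most $C\Lambda_k/\delta^2\le C\Lambda_{k-1}^{1/3}$. These bounds are summable. Hence, almost surely on $\Omega_R$, for large $k$ and all $a_k\le i\le i'\le a_{k+1}$,

$$\|x^i-y^i\|\le\delta,\qquad\lambda_i\le\delta,\qquad\Big\|\sum_{s=i}^{i'-1}\lambda_s\xi^s\Big\|\le\delta. \tag{17}$$

*Step 2: partition of the window.* Take $q$ from Lemma 4 for the ball $K$ of radius $R+2$ about the origin. With $d=\dim E$, define

$$r_{-1}=\eta,\qquad h_j=r_{j-1}^{\,q+1},\qquad r_j=\eta h_j,\qquad j=0,\dots,d,$$

where $\eta=\eta_k$ is chosen so that $r_d=\delta$. Thus, $\eta_k$ is a fixed positive power of $\Lambda_{k-1}$.

Split $[a_k,a_{k+1}]$ into consecutive pieces $[i,i']$ as follows. Given the initial index $i<a_{k+1}$, let the *type* of the piece be the least $j$ with $\operatorname{dist}(y^i,V^j)\le r_j$. It exists because $V^d=V$. Let $l$ be the largest index in $[i,a_{k+1}-1]$ such that

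$$t_l-t_i\le h_j,\qquad\operatorname{dist}(y^l,V^j)\le r_j,$$

and set $i'=l+1$. By the maximality of $l$, the initial times of two pieces of type $j$ differ by more than $h_j$. So there are at most $3/h_j$ pieces of this type.

Consider a piece of type $j$. Its duration $\tau=t_{i'}-t_i$ is at most $2h_j$. Let $p$ and $p'$ be points of $V^j$ nearest to $y^i$ and $y^l$, respectively. Then

$$\|y^i-p\|+\|y^{i'}-p'\|\le Cr_j=C\eta h_j .$$

By the minimality of $j$, $\operatorname{dist}(p,V^{j-1})\ge r_{j-1}-r_j\ge r$, where $r=r_{j-1}/2\le\eta$. The point $p'$ and all $x^s,y^s$ with $i\le s\le i'$ lie within distance $Ch_j\le C2^q\eta r^q\le r^q$ of $p$. Hence, Lemma 4(a) applies.

Put $u=y^{i'}-y^i=\sum_{s=i}^{l}(\lambda_sg^s+\lambda_s\xi^s-e^s)$. From (16) and (17), we get $\|Q_pu+\tau\nabla(p)\|\le C\eta h_j$. From (15), we get

$$\|(I-Q_p)u\|+|f(y^{i'})-f(y^i)-\langle\nabla(p),u\rangle|\le C\eta h_j .$$

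Here and below, we use the fact that $\|\nabla(p)\|$ is bounded by a local Lipschitz constant of $f$. Combining the two estimates yields

$$\|y^{i'}-y^i+\tau\nabla(p)\|+\big|f(y^{i'})-f(y^i)+\tau\|\nabla(p)\|^2\big|\le C\eta h_j. \tag{18}$$

The sum of the right-hand sides over all pieces is at most $C\eta$.

*Step 3: verification of Conditions 1–3.* Let $\tau_\nu$ and $p_\nu$ be the duration and the point $p$ of the $\nu$th piece. Put

$$S_k^2=\sum_\nu\tau_\nu\|\nabla(p_\nu)\|^2,\qquad X_k=\varepsilon_k=C_0\sqrt{\eta_k}$$

with a large constant $C_0$. Condition 3 holds. By (17) and (18),

$$f(x^{a_{k+1}})\le f(x^{a_k})-S_k^2+X_k^2 .$$

Therefore, $f(x^{a_k})$ has a limit $c_*$, $S_k\to0$, and Condition 1 holds for $\psi_k=f(x^{a_k})-c_*$.

Since $\sum\tau_\nu\ge1$, some piece satisfies $\|\nabla(p_\nu)\|\le S_k$. Summing (18) from this piece to the last one gives $|f(p_\nu)-f(x^{a_{k+1}})|\le S_k^2+C\eta_k$. By Lemma 4(b) and the inequality $\theta\ge1/2$,

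$$|\psi_{k+1}|^\theta\le CS_k+(S_k^2+C\eta_k)^\theta\le C(S_k+X_k).$$

This is Condition 2 with $m(c)=c^\theta/C$.

Within one piece, $y^s$ moves by at most $C\eta_k$. Hence, (17), (18), and the Cauchy–Schwarz inequality bound the diameter of $\{x^s:a_k\le s\le a_{k+1}\}$ by $\sqrt2S_k+C\eta_k$. These bounds are summable by Lemma 1, so $x^s\to x^*$. By (17), $x^*\in V$.

*Step 4: stationarity.* Let $T_k=\sum_{I_k}\lambda_s$. Since $\partial f$ is upper semicontinuous with compact convex values, the averages $T_k^{-1}\sum_{I_k}\lambda_sg^s$ converge along a subsequence to some $g\in-\partial f(x^*)$. Since $y^{a_{k+1}}-y^{a_k}\to0$, it follows from (17) that $T_k^{-1}\sum_{I_k}e^s\to g$ along the same subsequence. For $v\in V$, we have $\langle e^s,v-x^*\rangle\le C\lambda_s\|y^{s+1}-x^*\|$. Summing and passing to the limit gives $\langle g,v-x^*\rangle\le0$. Thus, $g\in N_V(x^*)$. ∎

If $V$ is bounded and the operators satisfy (8), boundedness of the process can be enforced. It suffices to follow each $F_s$ by the projection onto a fixed ball containing $V$, which preserves both the Fejér property and (8).

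## 3. NECESSITY OF THE CONDITIONS ON THE STEP MULTIPLIERS

The following counterexamples use one continuous operator and no noise.

**Theorem 5.** *Let $\omega$ and $\chi$ be moduli. In each of the cases below, there are a continuous locally strongly Fejér operator $F$ with modulus $\omega$ and a bounded process (1), with $F_s=F$ and $\xi^s=0$, whose limit points fill a circle.*

*(a) Condition (3) fails. Here, $V$ is the unit disc in $\mathbb R^2$ and $\Phi=-\nabla f$ with $f(x)=-\|x\|^2/2$. If $\omega$ is semialgebraic, so is $F$.*

*(b) Condition (2) fails. Here, $V$ is a disc in $\mathbb R^3$ and $\Phi$ is a suitable continuous strong attractant of $Z=V$ with modulus $\chi$. For $\chi(r)=r$, one can take $\Phi=-\nabla f$ with a linear $f$.*

**Proof.** Let $\kappa$ be the inverse of $t\mapsto t+\omega(t)$. It is convex and increasing, and the function

$$r'=r-\kappa(r)=\omega(\kappa(r))$$

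is also increasing. By (6), $r\le C\omega(\kappa(r))$ on bounded intervals. Therefore, a Fejér operator with $\rho(F(x))\le\rho(x)-\kappa(\rho(x))$ satisfies (8).

In both examples, the distances $r_s=\rho(x^s)$ will satisfy

$$r_0=\omega(\lambda_0),\qquad r_s+\lambda_s\le\bar r_s\le r_s+\lambda_s(1+r_s),\qquad r_{s+1}=\bar r_s-\kappa(\bar r_s)$$

for some numbers $\bar r_s$. These relations imply

$$r_s\ge\omega(\lambda_s),\qquad\kappa(\bar r_s)\ge\lambda_s,\qquad r_s\to0. \tag{19}$$

Indeed, the first inequality gives $\bar r_s\ge\lambda_s+\omega(\lambda_s)$, which is the second. In turn, $r_{s+1}=\omega(\kappa(\bar r_s))\ge\omega(\lambda_s)\ge\omega(\lambda_{s+1})$, so both hold by induction. For any $\varepsilon>0$, the convexity of $\kappa$ gives $r_{s+1}\le\max\{\varepsilon,(1-\kappa(\varepsilon)/\varepsilon)\bar r_s\}$. Since $\lambda_s\to0$, we obtain $\limsup r_s\le\varepsilon$.

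(a) Let $F$ be the identity on $V$. If $\|x\|=1+r$ with $r>0$, let $F(x)$ have norm $1+r'$, and let its polar angle exceed that of $x$ by

$$\vartheta(r)=\arctan\frac{\kappa(r)\sqrt r}{1+r}.$$

This operator is continuous, and it is semialgebraic if $\omega$ is. Writing $\kappa=\kappa(r)$, we have

$$\|x-F(x)\|^2\le\kappa^2+(1+r)^2\vartheta(r)^2\le\kappa^2(1+r)\le\kappa^2(1+r/2)^2 .$$

Hence, for $v\in V$,

$$\|x-v\|^2-\|F(x)-v\|^2\ge\kappa(2+r+r')-2\|x-F(x)\|\ge\kappa r'.$$

The right-hand side is continuous and positive outside $V$, and $V$ is bounded. Thus, $F$ is locally strongly Fejér. It has modulus $\omega$ because $\rho(F(x))=r'$.

Start with $\|x^0\|=1+\omega(\lambda_0)$. Since $x^s+z^s=(1+\lambda_s)x^s$, the relations above hold with $\bar r_s=r_s+\lambda_s(1+r_s)$. By (19), the increments $\vartheta(\bar r_s)$ of the polar angle tend to zero and are at least $\lambda_s\sqrt{\omega(\lambda_s)}/C$. Their sum is infinite, while $\|x^s\|\to1$. Every point of the unit circle is therefore a limit point.

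(b) Let $D$ be the unit disc in $\mathbb R^2$ and $V=D\times\{0\}$. For $x=(u,w)\in\mathbb R^2\times\mathbb R$, put $r=|w|$. The first component of $F(x)$ is $\Pi_D(u)$ rotated counterclockwise through the angle $\kappa(r)r/4$. The second component is $r'\operatorname{sign}w$.

A rotation of a point of $D$ through an angle $\vartheta$ increases its squared distance to any point of $D$ by at most $2\vartheta$. Since $r^2-r'^2\ge\kappa(r)r$, we obtain

$$\|x-v\|^2-\|F(x)-v\|^2\ge\|u-\Pi_D(u)\|^2+\kappa(r)r/2,\qquad v\in V .$$

Thus, the continuous operator $F$ is locally strongly Fejér. It has modulus $\omega$, because $r\le\rho(x)$ implies $\rho(F(x))=r'\le\rho(x)-\kappa(\rho(x))$.

Let $J$ be the counterclockwise rotation through a right angle, and put $\Phi(u,w)=(\chi(|w|)Ju,1)$. On bounded sets, $\langle\Phi(x),v-x\rangle\ge-\chi(|w|)\|u\|-|w|\ge-C\chi(\rho(x))$, so (11) holds. Start with $\|u^0\|=1$ and $w^0=\omega(\lambda_0)$. Then $\|u^s\|=1$ and $w^s=r_s$ for all $s$, with $\bar r_s=r_s+\lambda_s$. At step $s$, the polar angle of $u^s$ increases by

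$$\arctan\big(\lambda_s\chi(r_s)\big)+\kappa(\bar r_s)\bar r_s/4 .$$

By (19), these increments tend to zero and their first terms have an infinite sum.

For $\chi(r)=r$, we may instead take the constant field $(0,1)=-\nabla f$, where $f(u,w)=-w$. Then only the second term remains. It is at least $\lambda_s\omega(\lambda_s)/4$, so the sum is again infinite. ∎

**Corollary 1.** *For fixed moduli, conditions (2) and (3) are necessary and sufficient for the conclusions of Theorems 2 and 3, respectively, to hold for all data allowed there. Condition (4) is necessary and sufficient for the conclusion of Theorem 4 to hold for all its data and all $\alpha$. It remains necessary if only continuous semialgebraic locally strongly Fejér operators are allowed.*

**Proof.** Only the necessity of (4) remains to be checked. If $\sum\lambda_s^{1+\varepsilon}=\infty$, choose an integer $n\ge1/(2\varepsilon)$. Then (3) fails for $\omega(r)=r^{1/n}$, and Theorem 5(a) applies. ∎

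For a fixed $\alpha$ and semialgebraic objectives that need not be weakly convex, we have shown that (3) is necessary and (4) is sufficient. We do not determine the exact condition for that class.

## 4. APPLICATION: SUBGRADIENT METHODS WITH DECOMPOSED CONSTRAINTS

Consider the minimization of $f$ over $V=V_1\cap\dots\cap V_n$, where the sets $V_i$ are closed and convex and have easily computable projectors $\Pi_i$. Assume that, for some $\beta\in(0,1]$, on every bounded set,

$$\rho(x)\le C\max_i\operatorname{dist}(x,V_i)^\beta. \tag{20}$$

This holds with $\beta=1$ if the sets are polyhedral or $V$ has an interior point [2]. For Hölder bounds of this kind for semialgebraic sets, see [19]. Consider the method

$$x^{s+1}=\sum_{i=1}^nw_i^s\,\Pi_i\big(x^s+\lambda_s(g^s+\xi^s)\big),\qquad g^s\in-\partial f(x^s), \tag{21}$$

with prescribed weights $w_i^s\ge0$, $\sum_iw_i^s=1$. Suppose that, in any $N$ consecutive steps, each index has weight at least $w_*>0$ at least once. This includes the cyclic and parallel decomposition methods of [3].

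**Lemma 5.** *The operators $F_s=\sum_iw_i^s\Pi_i$ have the modulus $r^{\beta/(2-\beta)}$.*

**Proof.** Take points $u^j$ as in Definition 2, and put $\bar u^j=u^j+z^j$ and $b_j^2=\sum_iw_i^j\operatorname{dist}(\bar u^j,V_i)^2$. The projection inequality and the convexity of the squared norm give

$$\|u^{j+1}-v\|^2\le\|\bar u^j-v\|^2-b_j^2\quad(v\in V),\qquad\|u^{j+1}-\bar u^j\|\le b_j .$$

In particular, the operators are Fejér. Let $r=\rho(u^s)$, and let $\Delta$ be the argument of $\omega$ in (7). If $r\le\Delta$, then (7) follows from (6).

Otherwise, $\sum\|z^j\|\le\Delta<r$, so $\rho(\bar u^j)\le2r$ and

$$\sum_jb_j^2\le4r\sum_j\big(\rho(\bar u^j)-\rho(u^{j+1})\big)\le4r\Delta .$$

Hence, all $\bar u^j$ lie within distance $C\sqrt{r\Delta}$ of $u^s$. For each $i$, there is a $j$ with $\operatorname{dist}(\bar u^j,V_i)\le b_j/\sqrt{w_*}$. Therefore, $\operatorname{dist}(u^s,V_i)\le C\sqrt{r\Delta}$ for all $i$. By (20), $r\le C(r\Delta)^{\beta/2}$, which is (7). ∎

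Theorems 2–4 now give the following result.

**Corollary 2.** *In method (21), let the noise be as in Section 2, and let $\lambda_s=(s+1)^{-\gamma}$ with $0<\gamma\le1$. Almost surely, if $\{x^s\}$ is bounded, it converges to a stationary point of $f$ on $V$ in each of the following cases:*

*(a) $f$ is convex and attains its minimum on $V$, and $\gamma>1-\beta/2$;*

*(b) $f$ is weakly convex, $(f,V)$ is definable, and $\gamma>(4-2\beta)/(4-\beta)$;*

*(c) $f$ is locally Lipschitz, $f$ and $V$ are semialgebraic, and $\gamma=1$.*

We do not claim that these ranges are exact for a finite decomposition. For an infinite system of linear constraints, however, an ordinary relaxation method attains the threshold $2/3$.

Describe the unit disc $V$ by the constraints $\langle e,x\rangle\le1$, $\|e\|=1$. For $\|x\|=1+r$ with $r>0$, select the constraint whose violation is half the maximal one and whose normal lies counterclockwise from $x$. Thus, $\langle e,x\rangle=1+r/2$. Let $F(x)=x-re/2$ be the projection onto this half-plane, and let $F$ be the identity on $V$. Then $\rho(F(x))^2\le3r^2/4$, so $F$ has the modulus $\omega(r)=r$. The sine of the angle between $e$ and $x$ is at least $\sqrt r/(1+r)$. Consequently, $F$ turns $x$ clockwise by at least $r^{3/2}/(2(1+r)^2)$. Also, $\|F(x)\|\ge1$.

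Take $f(x)=-\|x\|^2/2$, $\|x^0\|\ge1$, and $\xi^s=0$. Then $\rho_{s+1}\le\frac{\sqrt3}2\big(\rho_s+\lambda_s(1+\rho_s)\big)$, so $\rho_s\to0$. On the other hand, $\rho(x^s+z^s)\ge\lambda_s$ at every step. The turning angles therefore tend to zero and are at least $\lambda_s^{3/2}/C$. Together with Theorem 3, this shows that the method converges if and only if $\sum\lambda_s^{3/2}<\infty$.
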